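# The Data Cost of Vaccine Allocation: An Asymptotically Exact Staircase for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a data-driven vaccine allocation can come to the full-knowledge optimum, in the worst case over large directed networks. The contact rates of a susceptible-infected-susceptible process on $n$ nodes are known up to a factor $\kappa$. A deterministic policy observes $T$ transitions from states that it chooses adaptively, each subject to a small positive relative error. Its loss is the factor by which the contact rates must be inflated for a fully informed planner to do no better. For $T\approx n^{\gamma}$ with $1/r<\gamma<1/(r-1)$ and an integer $r\ge2$, we prove that the best possible loss converges to a generalized Kantorovich constant $K_r(\kappa)$. The value of data is therefore a staircase, with steps at $n^{1/2},n^{1/3},n^{1/4},\dots$. For $\log n\ll T=n^{o(1)}$, the limit is Specht's ratio. The lower bounds come from de Bruijn-type networks. The matching upper bounds hold for every strongly connected network and every compact convex budget set, and they count observations rather than computation.

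## I. Introduction

When the contact rates of a network are known, the allocation of vaccines that eradicates an epidemic fastest can be found by convex optimization [2]. For linear costs, the problem reduces to matrix balancing [3]. Han, Preciado, Nowzari and Pappas [1] considered rates that are known only to lie in intervals. They combine these intervals with an observed trajectory and protect against the worst network coherent with both. In their simulations on 100 airports, the worst-case bound stops improving after about 30 observations, and the allocation performs almost as well as the full-knowledge one. This suggests that allocation may need far less data than identification. They do not bound the gap to the optimum.

Related work has not, to our knowledge, quantified this gap either. Miller et al. [4] give linear programs for stabilizing all positive systems consistent with a data set. Bizzotto, Ball and Britton [5] bound the reproduction number when only row or column sums are known. Sridhar and Ghosh [6] locate high-degree nodes without reconstructing the network. An observed transition is essentially a product of the contact matrix with a vector, and no product with the transpose is available. Lower bounds for other problems in this one-sided model appear in [7]–[9].

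We ask how much any method can gain from the interval prior of [1], even if it monitors every node and designs its own experiments. For deterministic policies and data with a small positive error, we find the asymptotic worst-case answer at every polynomial sample size away from the thresholds $n^{1/r}$. Take $\kappa=3$, as in the simulations of [1]. Without data, the planner must budget for a disease 3 times as contagious as the true one. Slightly more than $\log n$ designed experiments reduce this factor to $1.160$, and slightly more than $\sqrt n\log n$ reduce it to $1.077$. No sublinear number of experiments reduces it further.

The reason for the staircase is a counting argument. A choice among many more than $T$ neighbors can carry a bias that $T$ experiments do not detect. The bias is more costly when the network remembers the choice for longer. If $T\gg n^{1/r}$, one node out of $n$ can remember at most $r-1$ such choices.

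Section II states the problem. Section III gives the main theorem, the hard networks and the matching policies. Section IV evaluates the constants. The main technical proposition is proved in the Appendix.

## II. Preliminaries & Problem Definition

We write $\preceq$ for entrywise inequality, $|\mathbf u|$ for the entrywise absolute value, and $\rho$ for the spectral radius. The number $\kappa>1$ is fixed throughout.

### A. Graphs and Balancing

All contact graphs are strongly connected, so their matrices are irreducible. By the Perron–Frobenius theorem, an irreducible $M\succeq0$ has $\rho(M)\le\lambda$ if and only if $M\mathbf u\preceq\lambda\mathbf u$ for some $\mathbf u\succ\mathbf0$.

A *circulation* is a nonnegative matrix $A$ whose entries sum to one and whose $i$th row sum equals its $i$th column sum for every $i$. It satisfies $\sum A_{ij}(x_j-x_i)=0$ for every $\mathbf x$. For an irreducible $A\succeq0$, let
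$$\Phi(A)\triangleq\min_{\mathbf x}\sum_{i,j}A_{ij}e^{x_j-x_i}.$$
The minimum is attained, and at a minimizer the matrix $[A_{ij}e^{x_j-x_i}]/\Phi(A)$ is a circulation [10]. We call this rescaling *balancing*. A circulation has $\Phi=1$.

### B. SIS Model in Directed Networks

Let $B=[\beta_{ij}]$ be the matrix of contact rates and $\delta_i$ the recovery rates. The dynamics of [1] can be written as
$$p_i(t+1)=(1-p_i(t))\big(1-e^{-F_i(\mathbf p(t))}\big)+(1-\delta_i)p_i(t),$$
where $F_i(\mathbf p)\triangleq-\sum_j\log(1-\beta_{ij}p_j)$ is the force of infection. It satisfies
$$B\mathbf p\preceq F(\mathbf p)\preceq\frac{B\mathbf p}{1-\max_{i,j}\beta_{ij}p_j}.\tag{1}$$

An allocation is a vector $\mathbf d$ with $d_i=1-\delta_i$, and its decay rate is $\rho(B+\operatorname{diag}\mathbf d)$. The affordable allocations form a compact convex set $\mathcal D$ of vectors with entries in $[0,1]$. This covers the cost used in [1], which is an increasing affine function of $1/d_i$. The full-knowledge optimum is
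$$\rho^*(B)\triangleq\min_{\mathbf d\in\mathcal D}\rho(B+\operatorname{diag}\mathbf d).$$

### C. Problem Formulation

The planner knows $\mathcal D$, the natural recovery rates, a target decay rate $\lambda$, and a matrix $L$ such that $L\preceq B\preceq\kappa L$. The entries of $\kappa L$ are less than one.

In an *experiment*, the planner chooses a state $\mathbf p$ with entries in $[0,1)$ and observes the next state at all nodes. Each force of infection may be perturbed by an unknown factor in $[e^{-\zeta},e^{\zeta}]$. We fix any sequence of tolerances with $0<\zeta=\zeta_n\le n^{-1/2}$. Following a single trajectory, as in [1], is one way to choose experiments. By (1), an experiment at a small multiple of $\mathbf u\succeq\mathbf0$ measures each entry of $B\mathbf u$ within a factor $e^{\pm2\zeta}$.

A *policy* performs experiments deterministically and adaptively, and then outputs some $\mathbf d\in\mathcal D$. It has *factor* $\sigma\ge1$ if, for every instance and all admissible perturbations,
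$$\rho^*(\sigma B)\le\lambda\quad\Longrightarrow\quad\rho(B+\operatorname{diag}\mathbf d)\le\lambda .$$
In words, it meets every target that a fully informed planner could meet against a disease $\sigma$ times as contagious. A method that always achieves $\rho(B+\operatorname{diag}\mathbf d)\le\rho^*(\sigma B)$ has factor $\sigma$, so our lower bounds also apply when no target is given.

**Problem 1.** *Find $R(n,T)$, the infimum of the factors achievable with $T$ experiments on networks with at most $n$ nodes.*

Optimizing against $\kappa L$ gives $R(n,0)\le\kappa$. Measuring every column gives $R(n,n)\to1$.

## III. Limits of Data-Driven Resource Allocation

### A. The Staircase

For real $k\ge1$, let $h_k$ be the affine function that agrees with $x^{1/k}$ at $x=1$ and $x=\kappa$. Define
$$K_k\triangleq\max_{1\le x\le\kappa}\frac{x}{h_k(x)^k},\qquad S\triangleq\max_{1\le x\le\kappa}\frac{x}{\kappa^{(x-1)/(\kappa-1)}}.$$
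These are the classical bounds on ratios of means [11]. The number $K_2=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ is a Kantorovich constant, and $S$ is Specht's ratio. Since the logarithm lies above its chord, every random variable $\theta\in[1,\kappa]$ satisfies
$$\mathbb E\theta\le S\exp(\mathbb E\log\theta).\tag{2}$$

**Lemma 2.** *The function $k\mapsto\log K_k$ is concave and strictly increasing. Moreover, $K_1=1$ and $K_k\to S$.*

*Proof.* For $k>1$, maximizing gives
$$K_k=\frac{(k-1)^{k-1}(\kappa-1)^k}{k^k(\kappa^{1/k}-1)(\kappa-\kappa^{1/k})^{k-1}}.\tag{3}$$
Put $a=\log\kappa$ and $\varphi(x)=\log\frac{\sinh(x/2)}{x/2}$. Then (3) reads $\log K_k=kG(1/k)$, where
$$G(t)=\varphi(a)-t\varphi(at)-(1-t)\varphi(a(1-t)).$$
The function $\varphi$ is nonnegative, strictly increasing and convex on $[0,\infty)$. Hence $G$ is strictly concave, with $G(0)=G(1)=0$. It follows that $kG(1/k)$ is concave and strictly increasing. Finally, $h_k(x)^k\to\kappa^{(x-1)/(\kappa-1)}$ uniformly on $[1,\kappa]$. ∎

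**Theorem 3.** *Fix an integer $r\ge2$, and let $T=T(n)$ and $n\to\infty$.*

*(a) If $T=o(n^{1/(r-1)})$, then $\liminf R(n,T)\ge K_r$. This holds already for the target $\lambda=1$ and the cost function of [1].*

*(b) If $T/(n^{1/r}\log n)\to\infty$, then $\limsup R(n,T)\le K_r$.*

*(c) If $T/\log n\to\infty$, then $\limsup R(n,T)\le S$.*

*Consequently, if $0<\gamma<1$ and $1/\gamma$ is not an integer, then*
$$R(n,\lfloor n^\gamma\rfloor)\to K_{\lceil1/\gamma\rceil}.$$
*If $T/\log n\to\infty$ and $T=n^{o(1)}$, then $R(n,T)\to S$.*

### B. Networks That Hide Their Optimal Allocation

We use a resisting oracle [12]: the answers are fixed first, and the network is chosen afterwards. The following lemma, proved in Appendix A, lets us make an almost arbitrary random row coherent with the answers.

**Lemma 4.** *Let $w_1,\dots,w_m\in\{1,\kappa\}$ be independent with mean $\bar w$, and let $V\subseteq\mathbb R^m$ be a subspace of dimension at most $T=o(m)$. There is a vector $\boldsymbol\theta\in[1,\kappa]^m$, depending on $\mathbf w$, such that $\boldsymbol\theta-\bar w\mathbf1\perp V$ and $\mathbb E\|\boldsymbol\theta-\mathbf w\|_1=o(m)$, uniformly in $V$.*

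*Proof of Theorem 3(a).* Let $\bar w$ attain the maximum defining $K_r$. Fix $1\le\sigma<K_r$, and choose $v,v'$ with $\sigma\bar w/K_r<v<v'<\bar w$.

*The instance.* Let $k=r-1$ and $m=\lfloor n^{1/k}\rfloor$. The nodes are the words of $k$ distinct letters from an alphabet of size $m$. Each word $e=(i_1,\dots,i_r)$ of $r$ distinct letters gives an entry $L_e=b/(m-k)$ in row $i=(i_1,\dots,i_k)$ and column $j=(i_2,\dots,i_r)$. This de Bruijn-type graph is strongly connected for $m\ge3k$.

The scale $b>0$ is small, and in particular $(1-b\kappa)^{-1}\le e^\zeta$. Recovery rates range over $[b/\kappa,\,0.9]$. The budget requires the average of $1/d_i-1=\delta_i/(1-\delta_i)$ to be at most $bv$.

Answer every experiment $\mathbf p$ with the force of infection $\bar wL\mathbf p$. This fixes the $T$ experiments and the recovery rates $\delta_i$ that the policy outputs. The average of these rates is at most $bv$.

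*A coherent network.* Give the letters independent weights $w(\cdot)\in\{1,\kappa\}$ with mean $\bar w$, so that $(\mathbb Ew^{1/r})^r=\bar w/K_r$. Apply Lemma 4 in each row, with $V$ spanned by the experiments restricted to the $m-k$ columns of that row. We obtain a matrix with entries $B_e=\theta_eL_e$ such that $B\mathbf p=\bar wL\mathbf p$ in every experiment. By (1), all answers are admissible for $B$.

With probability $1-o(1)$, two properties hold. The average over edges of $|\theta_e-w(i_r)|$ is $o(1)$, and the fraction of letters of weight $\kappa$ is within $o(1)$ of its mean. Call such weights *typical*.

*An informed planner succeeds against $\sigma B$.* Let $u_i=\prod_{l\le k}w(i_l)^{-l/r}$. On each edge, $u_j/u_i\in[1/\kappa,\kappa]$ and
$$w(i_r)\frac{u_j}{u_i}=\prod_{l\le r}w(i_l)^{1/r}.$$
The rates $\delta_i^*=\sigma(B\mathbf u)_i/u_i$ lie in $[b/\kappa,b\kappa^3]$. For typical weights, their average is $b(\sigma\bar w/K_r+o(1))$, so they are affordable when $b$ is small and $n$ is large. Since $(\sigma B+I-\operatorname{diag}\boldsymbol\delta^*)\mathbf u=\mathbf u$, we have $\rho^*(\sigma B)\le1$.

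*The policy fails against $B$.* The probability distribution $f_e\propto\prod_{l\le r}w(i_l)$ on edges is a circulation. Let $c_i$ be its row sums. By symmetry among the letters, $\mathbb Ec_i$ is the same for all nodes, so $\mathbb E\sum c_i\delta_i\le bv$. By Markov's inequality, $\sum c_i\delta_i\le bv'$ with probability at least $1-v/v'$. Fix typical weights with this property.

Suppose that the policy meets the target. Then $B\mathbf x\preceq\operatorname{diag}(\boldsymbol\delta)\mathbf x$ for some $\mathbf x\succ\mathbf0$. Let $\bar w_i=\bar w+o(1)$ be the average weight of the letters not in $i$. Then
$$\sum_ic_i\delta_i\ge b\sum_ef_e\,\bar w_i\frac{\theta_e}{w(i_r)}\frac{x_j}{x_i}\ge b(\bar w-o(1))\exp\Big(\sum_ef_e\log\frac{\theta_e}{w(i_r)}\Big).$$
The second step uses Jensen's inequality and the circulation property. Since $f$ is at most $\kappa^r$ times the uniform distribution, the exponent is $o(1)$. This contradicts $v'<\bar w$. ∎

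**Remark 5.** Some design of experiments is necessary. A single trajectory from the uniform initial state used in [1] guarantees no factor $\sigma<\kappa$ for large $n$, even if it is exact and infinitely long.

To see this, let $a=1/(4\kappa^2)$. Give each node a self-loop and an edge from node 1 (from node 2, in the case of node 1), both with prior $[a,\kappa a]$. Give all other pairs a common tiny rate. In $B^{(i)}$, the two special edges into node $i$ have rates $\kappa a$ and $a$, respectively, and those into every other node have rates $a$ and $\kappa a$. With natural recovery rate $a$ everywhere, all the $B^{(i)}$ produce the same trajectory.

Take $\sigma<v'<v<\kappa$, and let the budget be the cost of the uniform rate $va$. Using rate $0.9$ at nodes $1,2,i$ and rate $v'a$ elsewhere is affordable for large $n$. It stabilizes $\sigma B^{(i)}$, which is block triangular apart from the tiny rates. However, every affordable allocation has some $\delta_i\le va$, and so fails on $B^{(i)}$.

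### C. Reduction to Linear Costs

Call $\mathbf q$ *sufficient* if $B\mathbf u\preceq\operatorname{diag}(\mathbf q)\mathbf u$ for some $\mathbf u\succ\mathbf0$. An allocation $\mathbf d$ meets the target exactly when $\lambda\mathbf1-\mathbf d$ is sufficient. By Hölder's inequality, entrywise geometric means of sufficient vectors are sufficient. For $\mathbf c\succ\mathbf0$, the least value of $\mathbf c^T\mathbf q$ over sufficient vectors is $\Phi(\operatorname{diag}(\mathbf c)B)$.

The next lemma is in the spirit of multiplicative weights [13].

**Lemma 6.** *Suppose that, for every $\mathbf c\succ\mathbf0$, $T_0$ experiments suffice to find a sufficient $\mathbf q$ with $\mathbf c^T\mathbf q\le K\Phi(\operatorname{diag}(\mathbf c)B)$. Then every factor $\sigma>K$ is achievable with $T_0\lceil\log(\kappa n)/\log(\sigma/K)\rceil$ experiments.*

*Proof.* Let $\mathcal R$ be the convex set of positive vectors of the form $\lambda\mathbf1-\mathbf d$ with $\mathbf d\in\mathcal D$. Assume $\rho^*(\sigma B)\le\lambda$. Then $\mathbf v^*/\sigma$ is sufficient for some $\mathbf v^*\in\mathcal R$. Also $\rho^*(L)\le\lambda$, so without experiments we can find $\mathbf v^1\in\mathcal R$ such that $\mathbf q^1=\kappa\mathbf v^1$ is sufficient.

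Given sufficient vectors $\mathbf q^1,\dots,\mathbf q^t$, let
$$P_t\triangleq\min_{\mathbf v\in\mathcal R}\sum_i\frac{q_i^1\cdots q_i^t}{(v_i)^t}.$$
Then $P_1\le\kappa n$. The minimum is attained at some $\mathbf v$, because the objective blows up when a coordinate tends to zero. Put $c_i=q_i^1\cdots q_i^t/(v_i)^{t+1}$. First-order optimality gives $\mathbf c^T\mathbf v^*\le\mathbf c^T\mathbf v=P_t$. Let $\mathbf q^{t+1}$ be the vector found for the cost $\mathbf c$. Then
$$P_{t+1}\le\mathbf c^T\mathbf q^{t+1}\le(K/\sigma)\,\mathbf c^T\mathbf v^*\le(K/\sigma)P_t.$$
After the stated number of experiments, $P_t\le1$. The minimizer then dominates the geometric mean of $\mathbf q^1,\dots,\mathbf q^t$, so it is sufficient. ∎

Known positive scalings of rows and columns preserve both the prior ratio and our ability to measure products. When verifying the hypothesis of Lemma 6, we may therefore assume that $\mathbf c=\mathbf1$ and that $L$ is a circulation.

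*Proof of Theorem 3(c).* Measure $B\mathbf1$, and let $\mathbf q$ be $e^{2\zeta}$ times the result. This vector is sufficient. By (2) and Jensen's inequality,
$$\mathbf1^T\mathbf q\le e^{4\zeta}\sum B_{ij}\le e^{4\zeta}S\exp\Big(\sum L_{ij}\log\frac{B_{ij}}{L_{ij}}\Big)\le e^{4\zeta}S\,\Phi(B).$$
Apply Lemma 6 with $T_0=1$. ∎

### D. A Matching Policy

The main step shows that a guess $A$ for the network can be audited with $O(n^{1/r})$ experiments. If the guess passes, no network coherent with the data has an optimal cost much below $1/K_r$ times that of $A$.

**Proposition 7.** *For every integer $r\ge2$ and $\varepsilon\in(0,1)$, there are constants $C$ and $\eta\in(0,\varepsilon]$, depending only on $\kappa,r,\varepsilon$, with the following property. Let $A$ be an irreducible circulation on at most $n$ nodes, with $L\preceq A\preceq\kappa L$. There is a set $U$ of at most $Cn^{1/r}$ vectors, depending only on $A$ and $L$, such that $\Phi(B)\ge(1-\varepsilon)/K_r$ whenever $B$ and $B'$ lie between $L$ and $\kappa L$ and satisfy*
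$$\sum_{i,j}|B'_{ij}-A_{ij}|\le\eta,\qquad|(B-B')\mathbf u|\preceq\frac{A|\mathbf u|}{\sqrt{Cn^{1/r}}}\quad\text{for all }\mathbf u\in U.\tag{4}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3(b).* Use the norm $\|M\|^2=\sum M_{ij}^2/L_{ij}$, with the sum taken over edges. Start from $A=L$ and repeat the following round, where $\eta'>0$ is a constant chosen below.

1. Balance $A$, and rescale $L$ and $B$ in the same way. Take $U$ from Proposition 7. Measure the products of the rescaled $B$ with $\mathbf1$ and with the positive and negative parts of each $\mathbf u\in U$.
2. Return to the original scaling. Among the matrices between $L$ and $\kappa L$ that agree with these measurements within $e^{\pm2\zeta}$, let $B'$ be the nearest to $A$.
3. If $\|B'-A\|\le\eta'$, stop. Otherwise replace $A$ by $B'$.

The set in step 2 is closed and convex, and it contains $B$. Each replacement therefore decreases $\|B-A\|^2$ by at least $\eta'^2$. This quantity is initially at most $\kappa^2$, so the number of rounds is bounded by a constant.

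We verify (4) in the last round. Let $g_{ij}=|B'_{ij}/A_{ij}-1|$, which is unchanged by rescaling. Then $g_{ij}\le\kappa$ and $\sum L_{ij}g_{ij}\le\eta'$. Let $\hat A$ be the balanced version of $A$. Since $\hat A$ is a circulation and $\Phi(A)\ge1$, we have $\sum\hat A_{ij}\log(\hat A_{ij}/L_{ij})\le\log\kappa$. The Gibbs variational inequality gives, for every $x>0$,
$$x\sum\hat A_{ij}g_{ij}\le\log\kappa+\log\sum L_{ij}e^{xg_{ij}}\le\log\kappa+xe^{x\kappa}\eta'.$$
Choosing $x$ large and then $\eta'$ small yields the first condition in (4).

Now work in the scaling of step 1. There, $|(B-B')\mathbf u|\preceq\kappa(e^{4\zeta}-1)A|\mathbf u|$. Since $\zeta\le n^{-1/2}$ and $r\ge2$, the second condition holds for large $n$.

Finally, let $\mathbf q$ be $e^{2\zeta}$ times the measurement of $B\mathbf1$. It is sufficient, and
$$\mathbf1^T\mathbf q\le e^{4\zeta}\sum B'_{ij}\le e^{4\zeta}(1+\varepsilon)\le e^{4\zeta}\frac{1+\varepsilon}{1-\varepsilon}K_r\Phi(B).$$
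Apply Lemma 6 with $T_0=O(n^{1/r})$, and note that $\varepsilon$ is arbitrary. ∎

## IV. Numerical Values

The simulations in [1] allow each rate to range from $0.5$ to $1.5$ times its nominal value, so $\kappa=3$. Theorem 3 and formula (3) then give the following limits.

| Number of experiments | $\lim R(n,T)$ |
|---|---|
| $\log n\ll T=n^{o(1)}$ | $S\approx1.160$ |
| $n^{1/5}\log n\ll T\ll n^{1/4}$ | $K_5\approx1.126$ |
| $n^{1/4}\log n\ll T\ll n^{1/3}$ | $K_4\approx1.118$ |
| $n^{1/3}\log n\ll T\ll n^{1/2}$ | $K_3\approx1.104$ |
| $n^{1/2}\log n\ll T\ll n$ | $K_2\approx1.077$ |
| $T\ge n$ | $1$ |

These are worst-case limits for large networks. They do not conflict with the results reported in [1] for one network of 100 nodes.

## V. Conclusions

We have determined the asymptotic worst-case value of designed experiments for deterministic vaccine allocation under an interval prior. A few experiments reduce the loss from $\kappa$ to Specht's ratio. Further gains arrive in steps at the integer roots of $n$. A loss tending to one requires a number of experiments of the same order as identifying the network.

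The result has several limits. It does not describe the transition windows near $n^{1/r}$. The lower bound in Theorem 3(a) needs a positive tolerance, however small, and it does not cover randomized policies that are allowed to fail. The policy for Theorem 3(b) has very large constants and is not claimed to be computationally efficient.

## Appendix

### A. Two Auxiliary Lemmas

*Proof of Lemma 4.* By linear programming duality, the least value of $\|\boldsymbol\theta-\mathbf w\|_1$ is
$$\max_{\mathbf u\in V}\sum_a\min_{\theta\in[1,\kappa]}\big(|\theta-w_a|+u_a(\theta-\bar w)\big).$$
Taking $\theta=w_a$ or $\theta=\bar w$ bounds the $a$th term by $\tilde u_a(w_a-\bar w)$, where $\tilde u_a$ is $u_a$ clipped to $[-1,1]$. The vector $\tilde{\mathbf u}$ is the average of $\operatorname{sign}(\mathbf u-t\mathbf1)$ over $t\in[-1,1]$.

A space of dimension at most $T+1$ has at most $(em/(T+1))^{T+1}=e^{o(m)}$ sign vectors in $\{\pm1\}^m$ [14]. By Hoeffding's inequality and a union bound, the expected maximum of their inner products with $\mathbf w-\bar w\mathbf1$ is $o(m)$. ∎

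We also use the following result [15, Lemma 2.1]. If $\mathcal K$ is a bounded subset of a Euclidean space and $\mathbf g_1,\dots,\mathbf g_J$ are independent standard Gaussian vectors, then
$$\mathbb E\sup_{\mathbf x\in\mathcal K}\Big|\frac1J\sum_{l}|\langle\mathbf g_l,\mathbf x\rangle|-\sqrt{2/\pi}\,\|\mathbf x\|\Big|\le\frac4{\sqrt J}\,\mathbb E\sup_{\mathbf x\in\mathcal K}|\langle\mathbf g_1,\mathbf x\rangle|.\tag{5}$$

**Lemma 8.** *Let $Q$ be a stochastic matrix, $\boldsymbol\mu$ a probability vector, and $\mathbf k_j$ Euclidean vectors of norm at most one. For every $J\ge1$, there are $J$ vectors $\mathbf u$ with the following property. Suppose that $|\xi_{ij}|\le1$ and that $|\sum_jQ_{ij}\xi_{ij}u_j|\le J^{-1/2}\sum_jQ_{ij}|u_j|$ for all $i$ and each of these vectors. Then*
$$\sum_i\mu_i\Big\|\sum_jQ_{ij}\xi_{ij}\mathbf k_j\Big\|\le\frac7{\sqrt J}.$$

*Proof.* Take $u_j^l=\langle\mathbf g_l,\mathbf k_j\rangle$. Let $Z_i$ be the supremum on the left of (5) for $\mathcal K=\{\sum_jQ_{ij}\xi_j\mathbf k_j:|\xi_j|\le1\}$. Since $\mathbb E|u_j^l|\le1$, we have $\mathbb EZ_i\le4/\sqrt J$. For every admissible $\xi$, the sum in the lemma is at most
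$$\sqrt{\pi/2}\,\sum_i\mu_i\Big(Z_i+J^{-3/2}\sum_{l,j}Q_{ij}|u_j^l|\Big).$$
This bound does not involve $\xi$, and its expectation is less than $7/\sqrt J$. ∎

### B. Proof of Proposition 7

Let $X_0,\dots,X_N$ be the stationary Markov chain with $\mathbb P(X_{s-1}=i,X_s=j)=A_{ij}$. Let $Q$ be its transition matrix and $\boldsymbol\mu$ its stationary distribution. Write $\theta_s$ and $a_s$ for the values of $B_{ij}/A_{ij}$ and $L_{ij}/A_{ij}$ at $(i,j)=(X_{s-1},X_s)$. Thus
$$1/\kappa\le a_s\le\theta_s\le\kappa a_s\le\kappa.$$

We bound $\Phi(B)$ from below by tilting this chain toward large values of $\theta_s$. The tilt of a step is charged for as long as the chain remembers that step. The experiments ensure that it has no effect afterwards.

Constants are chosen in this order: first $N$, then $H$ and $Z$ (Step 4), then $\eta$, then $C$. The symbol $o(1)$ refers to $\eta\to0$ with $N,H,Z$ fixed, uniformly in $n$ and in all the matrices. We write $Y\approx Y'$ when $\mathbb E|Y-Y'|=o(1)$.

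**Step 1: The chain remembers at most $r-1$ steps.** For $1\le s\le t\le N$ and $l=t-s$, put
$$\iota_{s,t}=\frac{Q^l(X_s,X_t)}{Q^{l+1}(X_{s-1},X_t)},\qquad\Gamma_l=(2/\eta)^{N+1+l}n^{1/r}.$$
Let $[x]$ be the least integer power of two that is at least $x>0$. Call step $s$ *light at time $t$* if
$$[Q^l(X_s,X_t)]\le\Gamma_lQ^{l+1}(X_{s-1},X_t),$$
and *heavy* otherwise. A light step has $\iota_{s,t}\le\Gamma_l$, and a heavy step has $\iota_{s,t}>\Gamma_l/2$. Let $I_{s,t}$ be the indicator of being light, with $I_{s,s-1}=0$. Let $\tau_s$ be the first time at which step $s$ is light, or $\infty$ if there is none.

Summing over the values of the chain gives
$$\mathbb E\frac1{\iota_{s,t}}\le1,\qquad\mathbb E\frac{\iota_{s,t+1}}{\iota_{s,t}}\le1,\qquad\mathbb E\prod_{s\le t}\iota_{s,t}=\mathbb E\frac1{Q^t(X_0,X_t)}\le n.$$
Let $\mathcal E$ be the event that none of these variables exceeds $1/\eta$ times its stated bound. Then $\mathbb P(\mathcal E)\ge1-3N^2\eta$. On $\mathcal E$, two facts hold.

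- A light step stays light, because $\iota_{s,t+1}\le\Gamma_l/\eta=\Gamma_{l+1}/2$. Hence $\mathbf1\{\tau_s=t\}=I_{s,t}-I_{s,t-1}$.
- At most $r-1$ steps are heavy at any time $t$. Otherwise $\prod_s\iota_{s,t}>(\Gamma_0/2)^r\eta^N\ge n/\eta$.

Define the loss $\ell_s(t)=\log K_{t-s+1}$ for $s\le t\le N$, and $\ell_s(\infty)=\log\kappa$. On $\mathcal E$, each time $t\le N$ lies in at most $r$ of the intervals $[s,\tau_s]$, since either $s=t$ or step $s$ is heavy at time $t-1$. The numbers $\min(\tau_s,N)-s+1$ therefore have average at most $r$. Also, fewer than $r$ of the $\tau_s$ are infinite. Lemma 2 gives
$$\mathbb E\sum_s\ell_s(\tau_s)\le N\log K_r+r\log\kappa+o(1).\tag{6}$$

**Step 2: A regular coloring.** For a coloring $\chi$ of the nodes, let
$$\mathcal O=(\chi(X_0),\dots,\chi(X_N)),\qquad\mathcal C_s=(X_{s-1},\mathcal O).$$
A *probe* is a function of $(X_t,\mathcal O)$, for a single $t$, that takes at most $W$ values. Here $W$ is a constant large enough for the rounded variables used in Steps 5–7. It depends only on $\kappa,N,H,Z,\eta$.

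Let $\Lambda_s$ be the vector listing $\mathbf1\{\tau_s=t\}$ and $a_s\mathbf1\{\tau_s=t\}$ for $t\in\{s,\dots,N,\infty\}$. We claim that there is a coloring, with a number of colors $|\chi|$ bounded independently of $n$, such that
$$\big\|\mathbb E[\Lambda_s\mid\mathcal G,w]-\mathbb E[\Lambda_s\mid\mathcal G]\big\|_{L^2}\le\eta\tag{7}$$
for every $s$, every probe $w$, and each $\mathcal G\in\{\mathcal O,\ \mathcal C_s,\ (\mathcal C_s,X_s)\}$.

This is the energy increment argument behind regularity lemmas [16]. Start with one color. If a probe $w$ violates (7), append the whole table $w(v,\cdot)$ to the color of each node $v$. The new $\mathcal O$ determines both the old one and $w$. Hence $\sum_{s,\mathcal G}\|\mathbb E[\Lambda_s\mid\mathcal G]\|_{L^2}^2$ increases by at least $\eta^2$. This sum is at most $6N$, so there are at most $6N/\eta^2$ refinements.

Conditioning on $\mathcal O$ restricts each $X_t$ separately. The process therefore remains a Markov chain given $\mathcal O$.

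**Step 3: The set $U$.** Fix $s\le t$ and let $l=t-s$. We construct vectors for which (4) implies
$$\big|\mathbb E[(\theta_s-1)I_{s,t}\,g(X_{s-1},X_t,\mathcal O)]\big|\le2\eta\quad\text{whenever }|g|\le1.\tag{8}$$
By the Markov property, we can average out the colors before time $s$. We may thus assume that $g=g(X_{s-1},X_t,O)$, where $O$ lists the colors at times $s,\dots,N$.

Define vectors indexed by triples $(v,o,p)$, where $v$ is a node, $o$ is a value of $O$, and $p$ ranges over the finitely many roundings of positive entries of $Q^l$:
$$\mathbf k_j(v,o,p)=p^{-1/2}\,\mathbb P(X_t=v,O=o\mid X_s=j)\,\mathbf1\{p=[Q^l(j,v)]\},$$
$$\mathbf b_i(v,o,p)=p^{1/2}\,g(i,v,o)\,\mathbf1\{p\le\Gamma_lQ^{l+1}(i,v)\}.$$
In every nonzero entry of $\mathbf k_j$, the probability is at most $p$, so $\|\mathbf k_j\|\le1$. Summing a geometric series in $p$ gives $\|\mathbf b_i\|^2\le2\Gamma_l|\chi|^N$.

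Write $B-A=(B-B')+(B'-A)$. The second part contributes at most $\eta$ to (8). With $\xi_{ij}=(B_{ij}-B'_{ij})/(\kappa A_{ij})$, the first part contributes
$$\kappa\sum_i\mu_i\Big\langle\mathbf b_i,\sum_jQ_{ij}\xi_{ij}\mathbf k_j\Big\rangle.$$
Put into $U$ the $J$ vectors of Lemma 8, which do not depend on $g$, $B$ or $B'$. If $J\le Cn^{1/r}$, then (4) bounds this contribution in absolute value by $7\kappa(2\Gamma_l|\chi|^N/J)^{1/2}$. This is at most $\eta$ for some $J=O(n^{1/r})$. Doing so for all pairs $s\le t$ defines $U$ and $C$.

By the Markov property given $\mathcal O$, (8) remains true if the argument $X_t$ of $g$ is replaced by a later node. Combining this with Step 1, we get
$$\mathbb E[(\theta_s-1)\mathbf1\{\tau_s=t'\}f\mid\mathcal C_s]\approx0\tag{9}$$
for $s\le t'\le t\le N$ and every function $f$ of $(X_t,\mathcal O)$ bounded independently of $\eta$.

**Step 4: Discretizing the optimal scaling.** We may assume $\Phi(B)\le1$. Let $\mathbf y$ attain $\Phi(B)$, and put $Y_t=y_{X_t}-y_{X_{t-1}}$. Then $\mathbb EY_t=0$, $\mathbb E\theta_te^{Y_t}=\Phi(B)$ and $\mathbb Ee^{Y_t}\le\kappa$. It follows that $\mathbb E|Y_t|\le2\kappa$ and $\mathbb E(Y_t-H)_+\le\kappa e^{-H}$.

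Let $Y_t^c$ be $Y_t$ clipped to $[-H,H]$, and let $D^c$ be $y_{X_N}-y_{X_0}$ clipped to $[-NH,NH]$. Then $e^{Y_t^c}\le e^{Y_t}+e^{-H}$, and
$$\sum_tY_t-\sum_t(Y_t-H)_+\le D^c\le\sum_tY_t^c+\sum_t(Y_t-H)_+.$$

For an integer $Z\ge3$, let $z_t=\lfloor Zy_{X_t}\rfloor\bmod Z^2$. Two such labels determine the corresponding difference of $\mathbf y$ within $1/Z$, unless its absolute value exceeds $Z/3$. That exception has probability at most $6\kappa N/Z$.

Choose $H$ and then $Z$ large, depending only on $\kappa$ and $N$. Computing $Y_t^c$ and $D^c$ from the labels gives a function $\Delta_t\in[-H,H]$ of $(z_{t-1},z_t)$ and a function $D\in[-NH,NH]$ of $(z_0,z_N)$ such that
$$\mathbb E\theta_te^{\Delta_t}\le\Phi(B)+\frac1N,\qquad\mathbb ED\ge-1,\qquad\mathbb E\Big(D-\sum_t\Delta_t\Big)_+\le\kappa^{-N}.\tag{10}$$

The *test of time $t$*, for $0\le t<N$, is $f_t=\mathbb E[\theta_{t+1}e^{\Delta_{t+1}}\mid X_t,\mathcal O]$. The *tests of time $N$* are the $Z^2$ indicators of the values of $z_N$. All tests take values in $[0,\kappa e^H]$.

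**Step 5: The tilt.** Given the path, draw independently for each $s$ a variable $\tau'_s$ from the conditional law of $\tau_s$ given $(\mathcal C_s,X_s)$. Then $(\mathcal C_s,X_s,\tau'_s)$ and $(\mathcal C_s,X_s,\tau_s)$ have the same law. Let $\mathcal F_s$ be generated by $\mathcal O$, $X_0,\dots,X_s$ and $\tau'_1,\dots,\tau'_s$. Given $\mathcal F_{s-1}$, the law of $(\tau'_s,X_s,\dots,X_N)$ depends only on $\mathcal C_s$.

Let $w_s$ be the probe that lists $z_s$ together with $\mathbb E[f\mid X_s,\mathcal O]$, rounded to a multiple of $\eta$, for every test $f$ of time at least $s$. Put
$$\tilde\theta_s=\mathbb E[\theta_s\mid\mathcal C_s,\tau'_s,w_s],\qquad\alpha'_s=\mathbb E[a_s\mid\mathcal C_s,\tau'_s,w_s],\qquad\alpha_s=\mathbb E[a_s\mid\mathcal C_s,\tau'_s].$$
Then $\alpha'_s\le\tilde\theta_s\le\kappa\alpha'_s$. Let $\alpha_{s,t}$, a function of $\mathcal C_s$, be the value of $\alpha_s$ when $\tau'_s=t$. We have
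$$\mathbb E|\alpha'_s-\alpha_s|=\sum_t\mathbb E\big|\mathbb E[(a_s-\alpha_{s,t})\mathbf1\{\tau_s=t\}\mid\mathcal C_s,w_s]\big|.$$
The inner expectations vanish if $w_s$ is omitted, so (7) gives $\alpha'_s\approx\alpha_s$. Moreover, (9) with $f=1$ gives $\mathbb E[\theta_s\mid\mathcal C_s,\tau'_s]\approx1$ on the event $\tau'_s\le N$.

On that event, define $\vartheta_s$ by clipping $\tilde\theta_s$ to $[\alpha_s,\kappa\alpha_s]$ and dividing the result by its conditional mean given $(\mathcal C_s,\tau'_s)$. Given $(\mathcal C_s,\tau'_s)$, the variable $\vartheta_s$ has mean one and lies in a fixed interval with endpoint ratio $\kappa$. If $\tau'_s=\infty$, put $\vartheta_s=\tilde\theta_s$. The two estimates above show that $\vartheta_s\approx\tilde\theta_s$.

Let $k_s=\min(\tau'_s,N)-s+1$. If $\tau'_s=\infty$, put $m_s=1$. Otherwise let $h$ be the chord of $x^{1/k_s}$ on the interval just described, and put
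$$m_s=\frac{h(\vartheta_s)}{h(1)}=1+c_s(\vartheta_s-1).$$
Here $c_s\in[0,1]$ is a function of $(\mathcal C_s,\tau'_s)$, and $1/\kappa\le m_s\le\kappa$. Concavity gives $h(x)^{k_s}\le x$ on the interval. The definition of $K_{k_s}$, after rescaling the interval, gives $h(1)^{k_s}\ge1/K_{k_s}$. Thus, in all cases,
$$\mathbb E[m_s\mid\mathcal F_{s-1},\tau'_s]=1,\qquad\log\vartheta_s-k_s\log m_s\ge-\ell_s(\tau'_s).\tag{11}$$

**Step 6: Forgotten steps have no effect.** Let $f$ be a test of time $t$, let $s\le t'\le t$, and put $\bar f=\mathbb E[f\mid X_s,\mathcal O]$. Then
$$\begin{aligned}\mathbb E[(\vartheta_s-1)\mathbf1\{\tau'_s=t'\}f\mid\mathcal F_{s-1}]&=\mathbb E[(\vartheta_s-1)\mathbf1\{\tau'_s=t'\}\bar f\mid\mathcal C_s]\\&\approx\mathbb E[(\theta_s-1)\mathbf1\{\tau'_s=t'\}\bar f\mid\mathcal C_s]\\&\approx\mathbb E[(\theta_s-1)\mathbf1\{\tau_s=t'\}f\mid\mathcal C_s]\\&\approx0.\end{aligned}$$
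The first line is the Markov property. The second holds because $\vartheta_s\approx\tilde\theta_s$ and $\bar f$ is within $\eta$ of a function of $w_s$. For the third, apply (7) with $\mathcal G=(\mathcal C_s,X_s)$ and the rounding of $f$ as the probe. It shows that the conditional covariance of $\mathbf1\{\tau_s=t'\}$ and $f$ given $\mathcal G$ is $\approx0$. The last line is (9).

Let $M_t=\prod_{s:\,\tau'_s\le t}m_s$. Expanding the product in increasing order of $s$ gives
$$M_t-1=\sum_{s\le t'\le t}G_{s,t'}(\vartheta_s-1)\mathbf1\{\tau'_s=t'\},$$
where each $G_{s,t'}$ is $\mathcal F_{s-1}$-measurable and bounded by $\kappa^N$. Hence
$$\mathbb E[M_tfg]=\mathbb E[fg]+o(1)\tag{12}$$
for every test $f$ of time $t$ and every $\mathcal F_0$-measurable $g$ bounded independently of $\eta$.

**Step 7: Conclusion.** By (11), $M_N=m_1\cdots m_N\le\kappa^N$ is a probability density. Write $\mathbb E'$ for expectation under it.

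Since $\Delta_t$ is a function of $(\mathcal C_t,w_t)$, we have $\mathbb E[\tilde\theta_te^{\Delta_t}\mid\mathcal F_{t-1}]=f_{t-1}$. The factors $m_s$ with $s>t$ integrate to one. By (12) and (10),
$$\mathbb E'\Big[\vartheta_te^{\Delta_t}\prod_{s:\,s\le t\le\tau'_s}m_s^{-1}\Big]=\mathbb E[M_{t-1}\vartheta_te^{\Delta_t}]=\mathbb Ef_{t-1}+o(1)\le\Phi(B)+\frac1N+o(1).$$
Take logarithms, apply Jensen's inequality, and sum over $t$. Each $m_s$ occurs $k_s$ times, so (11) gives
$$N\log\Big(\Phi(B)+\frac1N+o(1)\Big)\ge\mathbb E'\sum_t\Delta_t-\mathbb E'\sum_s\ell_s(\tau'_s).\tag{13}$$

For the first term on the right, expand $D$ over the values of $z_N$. Then (12) gives $\mathbb E'D=\mathbb ED+o(1)$. By (10),
$$\mathbb E'\sum_t\Delta_t\ge\mathbb E'D-1\ge-2-o(1).$$

For the second term, apply (7) with $\mathcal G=\mathcal O$ and the rounding of $\mathbb E[\ell_s(\tau_s)\mid\mathcal C_s]$ as the probe. It yields $\mathbb E[\ell_s(\tau_s)\mid\mathcal C_s]\approx\mathbb E[\ell_s(\tau_s)\mid\mathcal O]$. By (11), the product $m_1\cdots m_{s-1}$ has conditional mean one given $\mathcal O$, and
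$$\mathbb E'\ell_s(\tau'_s)=\mathbb E\big[m_1\cdots m_{s-1}\,\mathbb E[\ell_s(\tau_s)\mid\mathcal C_s]\big]=\mathbb E\ell_s(\tau_s)+o(1).$$

Substituting these estimates and (6) into (13), we obtain
$$\log\Big(\Phi(B)+\frac1N+o(1)\Big)\ge-\log K_r-\frac{r\log\kappa+2+o(1)}N.$$
Choosing $N$ large and then $\eta$ small gives $\Phi(B)\ge(1-\varepsilon)/K_r$. ∎
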